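# Short Proofs for Quadrilateral Markov Random Fields Using Mirror-Image Scans

Claude

*Autonomous unpublished manuscript*

***Abstract*—The quadrilateral Markov random field (QMRF) of Razlighi, Kehtarnavaz, and Nosratinia is an image model that is causal from all four corners of a finite lattice. For neighboring size 2, their main result has two parts: the field is Markov for the four nearest neighbors, and its 2×2 cells satisfy Pickard's conditional independences. This paper derives both by comparing a raster scan with its mirror image, without auxiliary lemmas. The first part is proved for every such field, with zero probabilities allowed. The second is proved for every such field that is strictly positive or homogeneous, and a 3×3 example shows that it is false without an extra assumption. Under either assumption, the expression of image entropy through 2-D distributions follows.**

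***Index Terms*—Conditional independence, image spatial entropy, Markov mesh, Pickard random field, quadrilateral Markov random field (QMRF).**

## I. INTRODUCTION

The entropy of an image depends on the joint distribution of all its pixels. It can be estimated in practice only when a model reduces that distribution to small marginals.

The Markov mesh of Abend, Harley, and Kanal [2] makes such a reduction, but it favors one diagonal direction. Pickard [3] obtained stationary meshes by imposing conditional independences on a 2×2 cell, and Kim [4] derived an exact entropy formula from cell conditions of this kind. Razlighi, Kehtarnavaz, and Nosratinia [1] instead imposed the mesh property from all four corners. Their Theorem 2 says that the diagonal dependence then disappears. Their Theorem 3 says that Pickard's conditions hold, which reduces the image distribution to 2-D marginals. They argue the former by rearranging the joint probability of seven sites, and the latter through two lemmas treated in an appendix. I know of no other proof of these theorems.

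Here both come from one observation. A left-to-right scan writes the distribution as a product whose factors meet only one kind of diagonal pair. A right-to-left scan writes it as a product whose factors meet only the other kind. The proofs consist of comparing the two products.

Theorem 2 is proved in full generality. Theorem 3 is stated in [1] with no further hypothesis, and in that generality it is false (Example 1). It is proved here under each of two assumptions separately. One is strict positivity, the usual convention for the Gibbs fields discussed in [1]. The other is homogeneity, which [1] assumes for its entropy estimator.

The raster product and its six-site neighborhood are due to [2]. The zigzag product, and the idea of using another corner to remove a diagonal neighbor, are due to [1]. Detecting an absent interaction by comparing factorizations is a standard device, familiar from the Hammersley–Clifford theorem [5] and the intersection property of conditional independence [6, Ch. 3]. None of these results is assumed below.

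Section II gives the definitions and proofs. Section III derives the entropy formula, Section IV examines the hypotheses on small examples, and Section V concludes.

## II. UNILATERAL AND QUADRILATERAL MARKOV RANDOM FIELDS

Let $L=\{1,\dots,m\}\times\{1,\dots,n\}$, with rows numbered downward. Let $\mathbf X=(X_s)_{s\in L}$ take values in a finite label set, and write $p(x_S)=\Pr(X_S=x_S)$. Identities between conditional probabilities are asserted where the conditioning events have positive probability. Sites outside $L$ are omitted, which amounts to giving them a constant label.

The field is *positive* if $p(x)>0$ for every configuration $x$. It is *homogeneous* if all its 2×2 cells have the same distribution.

The displayed formulas were missing from the copy of [1] available to me. The definition and theorems are therefore restated from its prose, with its numbering and the standard conventions of [2] and [3].

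### A. Markov Mesh Random Field

Each corner of $L$ determines a scan direction $(\varepsilon,\delta)\in\{\pm1\}^2$. The upper-left corner gives $(1,1)$, and the upper-right corner gives $(1,-1)$. For a given direction, the *predecessors* and *parents* of $s=(i,j)$ are

$$\Omega(s)=\{(k,l)\in L:\ \varepsilon k<\varepsilon i\ \text{ or }\ \delta l<\delta j\},$$

$$\pi(s)=\{(i-\varepsilon,j),\,(i,j-\delta)\}\cap L.$$

The field is a *Markov mesh* in this direction if $p(x_s\mid x_{\Omega(s)})=p(x_s\mid x_{\pi(s)})$ for all $s$. Averaging over some of the predecessors gives the form used below:

$$p(x_s\mid x_T)=p(x_s\mid x_{\pi(s)})\qquad\text{whenever }\pi(s)\subseteq T\subseteq\Omega(s).\tag{1}$$

### B. Pickard Random Field

Name the variables of a cell

$$\begin{matrix}A&B\\ C&D.\end{matrix}$$

Pickard's conditional independences are among the four relations

$$B\perp C\mid A,\qquad B\perp C\mid D,\qquad A\perp D\mid B,\qquad A\perp D\mid C.\tag{2}$$

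Horizontal and vertical reflections carry the first relation to each of the others.

### C. Quadrilateral Markov Random Field

*Definition 1:* The field is a QMRF (of neighboring size 2) if it is a Markov mesh in all four directions.

*Theorem 1:* Let $\mathbf X$ be a QMRF. Choose a sign $\delta_i$ for each row $i$, and take the parents of the sites in that row in direction $(1,\delta_i)$. Then

$$p(x)=\prod_{s\in L}p(x_s\mid x_{\pi(s)}).\tag{3}$$

*Proof:* Visit the rows from top to bottom, crossing row $i$ in direction $\delta_i$. The sites visited before $s$ are predecessors of $s$ and include its parents. Apply the chain rule and (1). ∎

Alternating signs give the zigzag formula of [1]. Call (3) the *left product* when all signs are $+1$, and the *right product* when all are $-1$. The next two theorems compare these products, first at one site and then at one diagonal pair.

*Theorem 2:* Let $\mathbf X$ be any QMRF, and let $N$ be the set of horizontal and vertical nearest neighbors of a site $s$. Then

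$$p(x_s\mid x_{L\setminus\{s\}})=p(x_s\mid x_N).\tag{4}$$

*Proof:* Let $U$ consist of the upper-right and lower-left diagonal neighbors of $s$, and $V$ of the other two. In the left product, $x_s$ occurs only in the factors of $s$, its right neighbor, and its lower neighbor. These involve only $x_s,x_N,x_U$, and all other factors cancel from $p(x)/\sum_{x_s}p(x)$. The right product gives the mirror-image statement. Hence there are functions $F$ and $G$ with

$$p(x_s\mid x_{L\setminus\{s\}})=F(x_s,x_N,x_U)=G(x_s,x_N,x_V).\tag{5}$$

For fixed $x_N$, every possible $x_U$ can occur together with every possible $x_V$. This is immediate for a positive field. In general, a diagonal neighbor $s+(\varepsilon,\delta)$ has, in direction $(\varepsilon,\delta)$, both parents in $N$ and the rest of the 3×3 block around $s$ among its predecessors. By (1), the diagonal neighbors are therefore independent given $X_N$.

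Holding $x_V$ fixed in (5) now shows that $F$ does not depend on $x_U$. Thus the left side of (4) depends only on $x_s$ and $x_N$, and averaging over the remaining sites gives (4). ∎

*Theorem 3:* If a QMRF is positive or homogeneous, then every cell satisfies all four relations (2).

*Proof:* The hypotheses are invariant under reflections, so it suffices to prove $B\perp C\mid A$.

Suppose the field is positive. Equate the left and right products, and fix all labels except $b$ and $c$. The only factor on either side that contains both is $p(d\mid b,c)$. Dividing by the other factors on its side gives

$$p(d\mid b,c)=f(b)\,g(c)\tag{6}$$

for positive functions $f$ and $g$, which may depend on the fixed labels. Next, apply (1) at $D$ from the upper left and at $C$ from the upper right:

$$p(a,b,c)\,p(d\mid b,c)=p(a,b,c,d)=p(a,b,d)\,p(c\mid a,d).\tag{7}$$

Therefore

$$p(a,b,c)=\frac{p(a,b,d)}{f(b)}\cdot\frac{p(c\mid a,d)}{g(c)}.$$

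For each fixed $a$, this is a function of $b$ times a function of $c$. Hence $B\perp C\mid A$.

Suppose instead that the field is homogeneous. In the upper-left cell of the lattice, in direction $(1,1)$, the only parent of $B$ is $A$, and $C$ is a predecessor of $B$. So (1) reads $p(b\mid a,c)=p(b\mid a)$. Every other cell has the same distribution. ∎

*Corollary 1:* A positive or homogeneous QMRF is a Markov mesh satisfying Pickard's conditional independences in every cell. On configurations of positive probability, each two-parent factor of (3) equals

$$p(x_s\mid x_t,x_{t'})=\frac{p(x_s,x_t)\,p(x_s,x_{t'})}{p(x_s)\,p(x_t,x_{t'})}.\tag{8}$$

*Proof:* Theorem 3 gives (2), and in particular $X_t\perp X_{t'}\mid X_s$. Bayes' rule then gives (8). ∎

The remaining factors of (3) involve at most two sites. The image distribution is thus expressed through marginals of dimension at most two.

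## III. IMAGE SPATIAL ENTROPY

Let $\mathbf X$ be a positive or homogeneous QMRF. Substituting (8) into (3) and taking the expectation of $-\log p$ gives

$$\begin{aligned}H(\mathbf X)={}&\sum_{s:\,|\pi(s)|\le1}H(X_s\mid X_{\pi(s)})\\&+\sum_{s:\,\pi(s)=\{t,t'\}}\big[H(X_s,X_t)+H(X_s,X_{t'})-H(X_s)-H(X_t,X_{t'})\big],\end{aligned}\tag{9}$$

where the second sum runs over the $(m-1)(n-1)$ sites with two parents.

*1) Homogeneous Fields:* Let $m,n\ge3$. Write $X$ for an interior pixel and $X_u,X_l,X_r$ for its upper, left, and right neighbors. In the zigzag scan, the two orientations of the parent pair alternate by rows. For a fixed label set, (9) becomes

$$\begin{aligned}H(\mathbf X)={}&mn\big[H(X,X_u)+H(X,X_l)-H(X)\big]\\&-\frac{mn}{2}\big[H(X_l,X_u)+H(X_r,X_u)\big]+O(m+n).\end{aligned}$$

This is the spatial entropy of [1]. Its exact boundary correction is contained in (9).

*2) Positive Fields:* Here the proof of Theorem 3 gives more. For fixed $d$, consider

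$$p(b,c)=\frac{p(b,c,d)}{p(d\mid b,c)}.$$

The numerator is a function of $b$ times a function of $c$ by (2), and so is the denominator by (6). Hence $B\perp C$, and by reflection $A\perp D$. Diagonal neighbors in a positive QMRF are therefore independent.

Thus $H(X_t,X_{t'})=H(X_t)+H(X_{t'})$ in (9). Each horizontal or vertical edge occurs exactly once as a site–parent pair, so

$$H(\mathbf X)=\sum_{s\in L}H(X_s)-\sum_{\text{edges }\{s,t\}}I(X_s;X_t).$$

In other words, the Bethe entropy (see [7]) is exact for positive QMRFs.

## IV. VALIDATION VIA SYNTHESIZED FIELDS

The first example shows that Theorem 3 and (9) cannot hold for all QMRFs.

*Example 1:* Let $Y$ and $Z$ be independent fair bits, and set

$$\mathbf X=\begin{pmatrix}Z&Z&Z\\ Z&Y&Z\\ Z&Z&Z\end{pmatrix}.$$

In any direction, the starting corner has no predecessors. Every other border site has a parent on the border, which determines it. The center is independent of all other sites. Hence $\mathbf X$ is a QMRF.

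In the upper-left cell, $B=C=Z$ and $D=Y$, so $B\perp C\mid D$ fails. By reflection, each relation in (2) fails in some cell. The entropy is 2 bits, whereas (9) gives 3 bits: one from the first site, two from the center, and none from the other sites.

The second example shows that even for positive distributions, the four-variable identity (7) alone does not imply (2). The comparison of the two full products supplies the missing information.

*Example 2:* For binary labels, let $w(y,z)$ be 2 if $y=z$ and 1 otherwise. Take

$$p(a,b,c,d)\propto w(a,b)\,w(a,c)\,w(b,d)\,w(c,d).$$

Then $A\perp D\mid(B,C)$ and $B\perp C\mid(A,D)$, so (7) holds. Summing over $d$ gives

$$p(a,b,c)\propto w(a,b)\,w(a,c)\,M_{bc},\qquad M=\begin{pmatrix}5&4\\4&5\end{pmatrix}.$$

Since $M$ has rank two, $B\perp C\mid A$ fails.

## V. CONCLUSION

Comparing a raster product with its mirror image at one site shows that every QMRF of neighboring size 2 is a four-neighbor Markov field. The same comparison at a diagonal pair gives Pickard's conditions for positive fields. For homogeneous fields, those conditions can be read off at the corners of the lattice. In either case the entropy is determined by 2-D marginals through (9). When both assumptions are dropped, the four-neighbor property still holds, but Pickard's conditions and (9) can fail.
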